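# Exceptional tolerances and Hölder stability for nonconcave parametric vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hölder estimates for approximate solutions of parametric vector equilibrium problems usually rest on concavity of the objective map in its first variable. We study what remains without it, for Hölder continuous data and bounded convex constraint sets.

First, in any normed space, suppose that the lower level quasiconcavity condition of Dai, Duy and Tam holds after a correction by a convex function of $k$ continuous linear functionals. Their estimate then holds, with the same exponents and without convexlikeness, at solvable tolerances away from a compact exceptional set. The case $k=0$ contains their main theorem. For $k\ge1$ the exceptional set has zero $k/2$-dimensional Hausdorff measure, so it is Lebesgue null when $k\le2$. For $k=3$ the solution map can be discontinuous at every tolerance of an interval.

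Second, with $n$ variables and $q$ criteria, the exceptional set is null without any concavity if the data are $C^1$ in the variables, the constraint sets are closed, and the reference problem is of class $C^{(n+1)(n+q+1)}$ with semialgebraic constraint set and cone. For fixed $q$, smoothness of order $n^2$ is necessary.

Third, in dimension $n$, Hölder continuity of the data alone gives a pointwise estimate at almost every solvable tolerance, with the exponents multiplied by any $\gamma<1/n$. For $n\ge2$ an exact integral test describes the admissible moduli.

**Key words:** Vector equilibrium problem, Hölder continuity, approximate solution, exceptional tolerance, Morse–Sard theorem

## 1. INTRODUCTION

Equilibrium problems [8] place optimization problems, variational inequalities and Nash games in one framework. Their exact solutions can be very unstable, so one often studies the sets $S(\varepsilon,\lambda,\mu)$ of solutions with tolerance $\varepsilon>0$. For convex minimization, Lipschitz stability of such sets goes back to Attouch and Wets [4]. Estimates for scalar equilibrium problems appear in [1, 15], and for vector and set-valued problems in [2, 3].

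Dai, Duy and Tam [10, Theorem 3.2] obtain Hölder continuity of $S$ for $\varepsilon\ge\bar\varepsilon>0$. Besides Hölder continuity of the data, they assume lower level quasiconcavity, convexlikeness and solvability of all linear scalarizations. Concavity assumptions of this kind cannot simply be deleted, since a new component of the solution set may appear at a positive tolerance.

Our aim is to determine how large the set $E$ of bad tolerances can be. The results just described correspond to $E=\{0\}$. In general the condition $\varepsilon\ge\bar\varepsilon$ is replaced by $d(\varepsilon,E)\ge\bar\varepsilon$. For Hölder data and bounded convex constraint sets we prove the following.

- If the concavity condition of [10] holds up to rank $k\le2$ (Definition 2.2), then $E$ is null, in any normed space. Rank zero contains [10, Theorem 3.2], and the statement fails for rank three (Theorems 3.1 and 3.4).
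- For sufficiently smooth finite-dimensional problems with semialgebraic reference constraint set and cone, $E$ is null without any concavity. The number of derivatives required is quadratic in the dimension (Theorem 3.6 and Example 3.9).
- In dimension $n$, with no further assumption, a pointwise estimate of every order below $1/n$ holds at almost every solvable tolerance. For $n\ge2$ the order $1/n$ can fail (Theorem 3.7 and Example 3.8).

The link between slopes and Lipschitz behavior of sublevel sets is known from Azé and Corvellec [5]. The closest Sard-type results that we know are those of Fu [12] for semiconcave and distance functions, Pavlica and Zajíček [17] for differences of convex functions in the plane, Ioffe [14] for tame maps, and Barbet, Dambrine, Daniilidis and Rifford [6] for extrema of smooth families. These results are finite-dimensional and concern a fixed function or map. Here the estimate must hold uniformly under Hölder perturbations of the objective and the constraints, and Theorem 3.1 assumes neither compactness nor completeness.

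Section 2 introduces the problem and the exceptional set. Section 3 contains the stability theorems and the examples showing their sharpness.

## 2. PRELIMINARIES

Let $X,Y,\Lambda,M$ be real normed spaces with $Y\ne\{0\}$. We write $\mathbb B$ for the closed unit ball of $X$, $\mathcal H$ for the Hausdorff distance, $|\cdot|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The unnormalized $t$-dimensional Hausdorff measure is denoted by $\operatorname{mes}_t$.

Let $A\subset X$ be convex, let $C\subset Y$ be a pointed closed convex cone, and let $e\in\operatorname{int}C$. Let $K:\Lambda\rightrightarrows A$ have nonempty bounded convex values, and let $f:A\times A\times M\to Y$. We consider the problem

**(WEP)** Find $\bar x\in K(\lambda)$ such that $f(\bar x,y,\mu)\notin-\operatorname{int}C$ for all $y\in K(\lambda)$.

For $\varepsilon\ge0$, its approximate solution set is
$$S(\varepsilon,\lambda,\mu)=\{x\in K(\lambda): f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$
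We put $S(\varepsilon,\lambda,\mu)=\emptyset$ for $\varepsilon<0$, and fix a reference parameter $(\lambda_0,\mu_0)$.

The Hölder assumptions (i) and (iii) of [10] are **in force throughout**. All constants and exponents in them are positive.

**(H1)** $K(\lambda_1)\subset K(\lambda_2)+m\|\lambda_1-\lambda_2\|^\alpha\mathbb B$ for all $\lambda_1,\lambda_2$.

**(H2)** For all arguments,
$$f(x_1,y_1,\mu_1)-f(x_2,y_2,\mu_2)+\big(l_1\|x_1-x_2\|^{\alpha_1}+l_2\|y_1-y_2\|^{\alpha_2}+h\|\mu_1-\mu_2\|^\beta\big)e\in C.$$

For $p_i=(\varepsilon_i,\lambda_i,\mu_i)$, $i=1,2$, we abbreviate
$$s=m\|\lambda_1-\lambda_2\|^\alpha,\qquad \omega=l_1s^{\alpha_1}+l_2s^{\alpha_2}+h\|\mu_1-\mu_2\|^\beta,\qquad \Delta=|\varepsilon_1-\varepsilon_2|+\omega .$$
A problem is called *scalar* if $Y=\mathbb R$, $C=\mathbb R_+$ and $e=1$. Multiplying $f$ by $e$ transfers every scalar example to any $(Y,C,e)$.

**Definition 2.1.** (See [10, Definition 2.3 and Lemma 2.4].) A map $F$ from a convex set into $Y$ is *$C$-lower level quasiconcave* if $\{z:F(z)\notin-\operatorname{int}C\}$ is convex.

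We relax the way in which this notion is used in [10].

**Definition 2.2.** Let $k\ge0$ be an integer. The map $f$ is *lower level quasiconcave up to rank $k$* if there are a bounded linear map $P:X\to\mathbb R^k$ and a continuous function $\psi:\mathbb R^k\times M\to\mathbb R_+$, convex in its first variable, such that
$$(x,\varepsilon)\mapsto f(x,y,\mu)-\psi(Px,\mu)e+\varepsilon e$$
is $C$-lower level quasiconcave on $A\times(0,\infty)$ for all $y\in A$ and $\mu\in M$.

Assumption (ii) of [10] is the case $k=0$, $\psi=0$, $A=K(\Lambda)$. No smoothness of $\psi$ is required.

Let $B_e^*=\{\xi\in C^*:\langle\xi,e\rangle=1\}$ be the weak\* compact base of the dual cone. We use a scalarization of Gerstewitz type [13] and its gap function:
$$\varphi(x,y,\mu)=-\max_{\xi\in B_e^*}\langle\xi,f(x,y,\mu)\rangle,\qquad g(x,\lambda,\mu)=\sup_{y\in K(\lambda)}\varphi(x,y,\mu)_+ .$$

**Lemma 2.3.**

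(a) $S(\varepsilon,\lambda,\mu)=\{x\in K(\lambda):g(x,\lambda,\mu)\le\varepsilon\}$.

(b) The function $g$ is finite, and
$$|g(x_1,\lambda_1,\mu_1)-g(x_2,\lambda_2,\mu_2)|\le l_1\|x_1-x_2\|^{\alpha_1}+l_2s^{\alpha_2}+h\|\mu_1-\mu_2\|^\beta .$$
Consequently, for every $\varepsilon$,
$$S(\varepsilon,\lambda_1,\mu_1)\subset S(\varepsilon+\omega,\lambda_2,\mu_2)+s\mathbb B. \tag{1}$$

(c) In the situation of Definition 2.2, $g(\cdot,\lambda,\mu)+\psi(P\cdot,\mu)$ is convex on $A$.

*Proof.* A vector $v$ lies in $-\operatorname{int}C$ if and only if $\max_{\xi\in B_e^*}\langle\xi,v\rangle<0$. Hence $f+\varepsilon e\notin-\operatorname{int}C$ if and only if $\varphi\le\varepsilon$, which gives (a).

Applying each $\xi\in B_e^*$ to (H2) shows that $\varphi$ satisfies the scalar Hölder inequality with the same constants. Together with (H1) and the boundedness of $K(\lambda)$, this gives (b).

For (c), fix $y$ and $\mu$. The set $\{(x,\varepsilon):\varepsilon>0,\ \varphi+\psi\circ P\le\varepsilon\}$ is convex, so $(\varphi+\psi\circ P)_+$ is convex in $x$. Since $\psi\ge0$, the function
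$$\varphi_++\psi\circ P=\max\{(\varphi+\psi\circ P)_+,\ \psi\circ P\}$$
is also convex. Now take the supremum over $y\in K(\lambda)$. $\square$

**Definition 2.4.** A tolerance $c>0$ is *regular* if there are $L>0$, an open interval $I\ni c$ and neighborhoods $U$ of $\lambda_0$ and $V$ of $\mu_0$ such that
$$S(\varepsilon',\lambda,\mu)\subset S(\varepsilon,\lambda,\mu)+L(\varepsilon'-\varepsilon)\mathbb B \tag{2}$$
for all $\varepsilon<\varepsilon'$ in $I$ and $(\lambda,\mu)\in U\times V$. The *exceptional set* $E$ consists of $0$ and the positive tolerances that are not regular.

Let $\varepsilon_*=\inf_{x\in K(\lambda_0)}g(x,\lambda_0,\mu_0)$ be the threshold of solvability. We have $\varepsilon_*\in E$, because $S(\varepsilon,\lambda_0,\mu_0)$ is empty below $\varepsilon_*$ and nonempty above it. For $\bar\varepsilon>0$ put
$$T_{\bar\varepsilon}=\{\varepsilon\ge\varepsilon_*:d(\varepsilon,E)\ge\bar\varepsilon\}.$$

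**Lemma 2.5.** The set $E$ is compact. For each $\bar\varepsilon>0$ there are neighborhoods $U$ of $\lambda_0$ and $V$ of $\mu_0$ and constants $L_1,L_2,L_3$ such that $S$ is nonempty-valued on $T_{\bar\varepsilon}\times U\times V$ and satisfies there
$$\mathcal H(S(p_1),S(p_2))\le L_1|\varepsilon_1-\varepsilon_2|+L_2\|\mu_1-\mu_2\|^\beta+L_3\|\lambda_1-\lambda_2\|^{\alpha\min\{1,\alpha_1,\alpha_2\}}. \tag{3}$$

*Proof.* Start with bounded neighborhoods $U,V$ and put $\rho=\operatorname{diam}K(U)<\infty$. By Lemma 2.3, $g$ is bounded on $K(U)\times U\times V$, say by $\Gamma$. Thus $S(\varepsilon,\lambda,\mu)=K(\lambda)$ for $\varepsilon\ge\Gamma$ and $(\lambda,\mu)\in U\times V$. The regular tolerances form an open set, so $E$ is compact.

Cover $T_{\bar\varepsilon/2}\cap[0,\Gamma]$ by finitely many intervals from Definition 2.4, intersect the corresponding neighborhoods with $U,V$, and take the largest $L$. By subdivision, (2) holds whenever $[\varepsilon,\varepsilon']\subset T_{\bar\varepsilon/2}$. Shrink $U,V$ so that $\omega\le\bar\varepsilon/4$ for all pairs of parameters in $U\times V$. Nonemptiness follows from (1), since $T_{\bar\varepsilon}\subset[\varepsilon_*+\bar\varepsilon,\infty)$.

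If $|\varepsilon_1-\varepsilon_2|\le\bar\varepsilon/4$, then $[\varepsilon_2,\varepsilon_2+\Delta]\subset T_{\bar\varepsilon/2}$. By (1) and (2),
$$S(p_1)\subset S(\varepsilon_2+\Delta,\lambda_2,\mu_2)+s\mathbb B\subset S(p_2)+(L\Delta+s)\mathbb B,$$
and the indices can be exchanged. If $|\varepsilon_1-\varepsilon_2|>\bar\varepsilon/4$, then $\mathcal H(S(p_1),S(p_2))\le\rho\le4\rho|\varepsilon_1-\varepsilon_2|/\bar\varepsilon$. As $U$ is bounded, (3) follows. $\square$

Conversely, (3) on a neighborhood of $(c,\lambda_0,\mu_0)$ makes $c>0$ regular. So $E$ is exactly the obstruction to the estimate of [10], and the question is how large it is.

**Example 2.6.** Consider the scalar problem with $K\equiv A=[-1,2]$ and $f(x,y,\mu)=x^2-y^2$. Definition 2.2 holds with $k=1$, $Px=x$ and $\psi(u,\mu)=u^2$. Here $S(\varepsilon)=\{x\in[-1,2]:x^2\ge4-\varepsilon\}$ and $E=\{0,3,4\}$. A new component appears at $\varepsilon=3$, and the two components merge at a square-root rate at $\varepsilon=4$.

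**Definition 2.7.** Let $k\ge1$. A set $Z\subset\mathbb R$ is a *quadratic image of rank $k$* if $Z=c(W)$, where $W\subset\mathbb R^k$ is bounded and
$$|c(w)-c(w')|\le|w-w'|^2\qquad(w,w'\in W).$$

The next lemma is a density argument familiar from Morse–Sard theory; compare [7].

**Lemma 2.8.** Every quadratic image $Z$ of rank $k$ satisfies $\operatorname{mes}_{k/2}(Z)=0$.

*Proof.* Extending $c$ by continuity, we may assume that $W$ is compact. For $W'\subset W$ we have $\operatorname{mes}_{k/2}(c(W'))\le\operatorname{mes}_k(W')$. It therefore suffices to treat the set $W_0$ of Lebesgue density points of $W$.

Fix an integer $N\ge1$ and $w\in W_0$. If $w'\in W$ and $r=|w-w'|$ is small, every point of the segment $[w,w']$ lies within $r/N$ of $W$. So $w$ and $w'$ are joined in $W$ by $N$ steps of length at most $3r/N$, and
$$|c(w)-c(w')|\le(9/N)|w-w'|^2 .$$
Let $W_j$, $j\ge1$, be the set of $w\in W$ for which this inequality holds whenever $w'\in W$ and $|w-w'|<1/j$. These compact sets increase and cover $W_0$. They satisfy $\operatorname{mes}_{k/2}(c(W_j))\le(9/N)^{k/2}\operatorname{mes}_k(W)$. Let $j\to\infty$, and then $N\to\infty$. $\square$

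## 3. HÖLDER CONTINUITY OUTSIDE THE EXCEPTIONAL TOLERANCES

We begin with arbitrary normed spaces and then turn to finite dimensions. We shall twice use the negation of Definition 2.4: for each $c\in E\setminus\{0\}$ there are $(\lambda_i,\mu_i)\to(\lambda_0,\mu_0)$, positive numbers $\varepsilon_i\to c$ and $\delta_i\to0$, and points $x_i$ such that
$$x_i\in S(\varepsilon_i+\delta_i,\lambda_i,\mu_i),\qquad (x_i+i\delta_i\mathbb B)\cap S(\varepsilon_i,\lambda_i,\mu_i)=\emptyset. \tag{4}$$

**Theorem 3.1.** Assume (H1), (H2), and that $f$ is lower level quasiconcave up to rank $k$. Then, for every $\bar\varepsilon>0$, the estimate (3) holds on $T_{\bar\varepsilon}\times U\times V$ for some neighborhoods $U$ of $\lambda_0$ and $V$ of $\mu_0$. Moreover:

(a) if $k=0$, then $E=\{0,\varepsilon_*\}$;

(b) if $k\ge1$, then $E$ is a compact quadratic image of rank $k$, and $\operatorname{mes}_{k/2}(E)=0$.

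In particular, if $k\le2$, then (3) holds near $(\varepsilon,\lambda_0,\mu_0)$ for all $\varepsilon$ in an open subset of $(\varepsilon_*,\infty)$ of full measure.

*Proof.* By Lemma 2.5, only (a) and (b) need proof. We proceed in three steps.

*Step 1: an exceptional tolerance is almost the minimum of a convex majorant.* Fix $c\in E\setminus\{0\}$ and a sequence as in (4). Write $g_i=g(\cdot,\lambda_i,\mu_i)$ and $\psi_i=\psi(\cdot,\mu_i)$, also for $i=0$. Since $\varepsilon_i<g_i(x_i)\le\varepsilon_i+\delta_i$, we have $g_i(x_i)\to c$. Choose a subgradient $a_i\in\partial\psi_i(Px_i)$ and define
$$G_i(z)=g_i(z)+\psi_i(Pz)-\psi_i(Px_i)-\langle a_i,Pz-Px_i\rangle .$$
This function is convex by Lemma 2.3(c). Also $G_i\ge g_i$, with equality at $x_i$. We claim that
$$\inf_{K(\lambda_i)}G_i\to c. \tag{5}$$

If not, there are $\eta>0$ and, for infinitely many $i$, points $z_i\in K(\lambda_i)$ with $G_i(z_i)\le g_i(x_i)-\eta$. For large such $i$ we have $t_i:=\delta_i/\eta\le1$, and
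$$g_i\big((1-t_i)x_i+t_iz_i\big)\le g_i(x_i)-t_i\eta\le\varepsilon_i .$$
Thus $S(\varepsilon_i,\lambda_i,\mu_i)$ contains a point within $\delta_i\operatorname{diam}K(\lambda_i)/\eta$ of $x_i$. The diameters are bounded, so this contradicts (4) for large $i$. Hence (5) holds.

If $k=0$, then $G_i=g_i$, and $\inf_{K(\lambda_i)}g_i\to\varepsilon_*$ by (1). So $c=\varepsilon_*$, which proves (a).

*Step 2: comparison of two exceptional tolerances.* Let $k\ge1$. The sequence $(Px_i)$ is bounded, and the convex functions $\psi_i$ converge to $\psi_0$ uniformly on compact sets. Hence $(a_i)$ is bounded. After passing to a subsequence,
$$Px_i\to u,\qquad a_i\to a\in\partial\psi_0(u).$$
Fix such a subsequence for each $c\in E\setminus\{0\}$, and put $w_c=u+a$.

Let $c'$ be another point of $E\setminus\{0\}$, and mark its data with primes. By (H1) there are $z_i\in K(\lambda_i)$ with $\|z_i-x_i'\|\to0$. Then $Pz_i\to u'$, and $g_i(z_i)\to c'$ by Lemma 2.3(b). From (5) and $a'\in\partial\psi_0(u')$ we obtain
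$$c\le\lim_iG_i(z_i)=c'+\psi_0(u')-\psi_0(u)-\langle a,u'-u\rangle\le c'+\langle a'-a,u'-u\rangle .$$
Since $4\langle v,v'\rangle\le|v+v'|^2$, and since $c$ and $c'$ can be exchanged,
$$|c-c'|\le\tfrac14|w_c-w_{c'}|^2. \tag{6}$$

*Step 3: conclusion.* All the points $u$ lie in the compact closure of $P(K(\lambda_0))$, on which $\partial\psi_0$ is bounded. So the set of the points $w_c$ is bounded. Choose $w_0$ far enough from this set that (6) also holds with $c'=0$. By (6), the map $c\mapsto w_c$ is injective on $E$, and its inverse exhibits $E$ as a quadratic image of rank $k$. Lemma 2.8 completes the proof. $\square$

The majorants in Step 1 are the usual ones for differences of convex functions (compare Toland [20]). The coordinate $u+a$ is Minty's parametrization [16].

**Corollary 3.2.** Assume (H1), (H2), that $S(\varepsilon,\lambda_0,\mu_0)\ne\emptyset$ for all $\varepsilon>0$, and that $(x,\varepsilon)\mapsto f(x,y,\mu)+\varepsilon e$ is $C$-lower level quasiconcave on $A\times(0,\infty)$ for all $y,\mu$. Then, for every $\bar\varepsilon>0$, (3) holds on $[\bar\varepsilon,\infty)\times U\times V$ for some neighborhoods $U,V$.

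*Proof.* Here $k=0$ and $\varepsilon_*=0$. Hence $E=\{0\}$ and $T_{\bar\varepsilon}=[\bar\varepsilon,\infty)$. $\square$

**Remark 3.3.** Corollary 3.2 contains [10, Theorem 3.2]. It omits convexlikeness and requires approximate solvability only at the reference parameter.

We have avoided the scalarized statement [10, Theorem 3.1], which needs a stronger hypothesis than the one given there. Take $K\equiv[0,2]$, $C=\mathbb R^2_+$, $e=(1,1)$ and $f=(0,-\min\{x,3-x\})$. All its assumptions hold. Yet for $\xi=(0,1)$ the scalarized solution set $\{x\in[0,2]:\min\{x,3-x\}\le\varepsilon\}$ jumps at $\varepsilon=1$.

The next result shows that Theorem 3.1(b) describes the exceptional sets exactly, up to inclusion.

**Theorem 3.4.** Let $Z\subset\mathbb R_+$ be a quadratic image of rank $k$ with $0\in Z$. There is a scalar problem in a Hilbert space, independent of $(\lambda,\mu)$, with the following properties.

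(a) The set $K$ is closed, bounded and convex, and exact solutions exist.

(b) The map $f$ is quadratic, Lipschitz on $K\times K$, and lower level quasiconcave up to rank $k$.

(c) $\mathcal H(S(\varepsilon),S(\varepsilon'))\ge1/2$ whenever $0\le\varepsilon<\varepsilon'$ and $(\varepsilon,\varepsilon')\cap Z\neq\emptyset$. In particular, $Z\subset E$.

For $k=3$ one may take $Z=[0,1]$. For $k=1,2$ the Hausdorff dimension of $Z$ may be arbitrarily close to $k/2$.

*Proof.* Write $Z=c(W)$. Choose $w_i\in W$ such that the numbers $c_i=c(w_i)$ are dense in $Z$ and $c_1=0$. Let $(\mathbf e_i)$ be the standard basis of $\ell_2$. In $X=\mathbb R^k\times\mathbb R\times\ell_2$, let $K=A$ be the closed convex hull of the points
$$v_i=(w_i,\ c_i+2|w_i|^2,\ \mathbf e_i).$$
Put $F(u,t,z)=t-2|u|^2$ and $f(x,y)=F(y)-F(x)$. Then (b) holds with $P(u,t,z)=u$ and $\psi(u)=2|u|^2$.

For a finite convex combination $x=\sum_jz_jv_j$,
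$$F(x)=\sum_jz_jc_j+\sum_{j,l}z_jz_l|w_j-w_l|^2\ge0 .$$
Since $F(v_1)=0$, we get (a) and $S(\varepsilon)=\{x\in K:F(x)\le\varepsilon\}$. If $z_i\ge1/2$, then
$$F(x)\ge\sum_jz_j\big(c_j+|w_j-w_i|^2\big)\ge c_i .$$
By continuity, $F\ge c_i$ on $K\cap\{z_i>1/2\}$. So, when $\varepsilon<c_i\le\varepsilon'$, the point $v_i\in S(\varepsilon')$ is at distance at least $1/2$ from $S(\varepsilon)$. This proves (c).

For the last assertions, enumerate $\{0,1\}^k$ as $b_0,\dots,b_{2^k-1}$. Fix $0<\theta<1/2$ and $0<\vartheta\le\theta^2$. To a sequence $\sigma$ of digits in $\{0,\dots,2^k-1\}$ assign
$$w=L\sum_{j\ge1}\theta^jb_{\sigma_j},\qquad c(w)=\sum_{j\ge1}\sigma_j\vartheta^j .$$
If two sequences first differ at place $j$, then
$$|w-w'|\ge L\theta^j\frac{1-2\theta}{1-\theta},\qquad |c(w)-c(w')|\le\frac{2^k\vartheta^j}{1-\vartheta}.$$
For large $L$, the values $c(w)$ therefore form a quadratic image of rank $k$. For $k=3$, $\theta=2/5$ and $\vartheta=1/8$, this image is $[0,1]$. For $k\le2$ and $\vartheta=\theta^2$, it is a self-similar Cantor set of dimension $k\log2/(2\log(1/\theta))$, which tends to $k/2$ as $\theta\uparrow1/2$. $\square$

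The following special case covers indefinite quadratic programs and nonmonotone affine variational inequalities with at most two negative directions.

**Corollary 3.5.** Consider a scalar problem satisfying (H1) and (H2) in a Hilbert space. Suppose that
$$f(x,y,\mu)=f_0(x,y,\mu)-\langle Dx,x\rangle,$$
where $f_0$ is concave in $x$ and $D$ is bounded and self-adjoint. If the negative spectral subspace of $D$ has dimension at most two, then (3) holds near $(\varepsilon,\lambda_0,\mu_0)$ for almost every $\varepsilon>\varepsilon_*$. If it has dimension three, $S$ may be discontinuous at every $\varepsilon\in[0,1]$.

*Proof.* Apply Theorem 3.1 with $\psi=|\cdot|^2$ and with $P$ the square root of the negative part of $D$. The second assertion is the case $k=3$ of the construction in Theorem 3.4. $\square$

In finite dimensions, smoothness of the reference problem can replace concavity altogether. The reduction to Sard's theorem through several maximizers and their weights follows the approach to extrema of smooth families in [6].

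**Theorem 3.6.** Let $X=\mathbb R^n$ and $Y=\mathbb R^q$. Assume (H1), (H2) and the following.

(i) $K$ has closed values, and $K(\lambda_0)$ and $C$ are semialgebraic.

(ii) For some open set $O$ with $K(\lambda_0)\subset O\subset A$, the derivative of $f$ in $(x,y)$ exists and is continuous on $O\times O\times M$.

(iii) $f(\cdot,\cdot,\mu_0)$ is of class $C^N$ on $O\times O$, where $N=(n+1)(n+q+1)$.

Then $E$ is a compact null set, so (3) holds near $(\varepsilon,\lambda_0,\mu_0)$ for almost every $\varepsilon>\varepsilon_*$. If $f(\cdot,\cdot,\mu_0)$ is also semialgebraic, then $E$ is finite.

*Proof.* The set $E$ does not depend on the norm of $\mathbb R^n$, so we use the Euclidean one. Fix $c\in E\setminus\{0\}$ and a sequence as in (4). Put $K_i=K(\lambda_i)$, also for $i=0$. For large $i$, the compact set $K_i$ lies in $O$.

*Step 1: almost stationary points.* Choose $\tau_i>0$ with $\tau_i|\xi|^2\le\delta_i$ on $B_e^*$. Define
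$$\varphi_i(x,y)=-\max_{\xi\in B_e^*}\big(\langle\xi,f(x,y,\mu_i)\rangle-\tau_i|\xi|^2\big),\qquad \tilde g_i(x)=\max_{y\in K_i}\varphi_i(x,y).$$
The maximizer $\xi_i(x,y)$ is unique and continuous. Hence $\varphi_i$ is $C^1$, and its gradient is that of $-\langle\xi,f(\cdot,\cdot,\mu_i)\rangle$ at $\xi=\xi_i(x,y)$. Also $0\le\varphi_i-\varphi(\cdot,\cdot,\mu_i)\le\delta_i$.

Put $R_i=i\delta_i$. By (4), $\tilde g_i>\varepsilon_i$ on $K_i\cap(x_i+R_i\mathbb B)$, and $\tilde g_i(x_i)\le\varepsilon_i+2\delta_i$. Let $\hat x_i$ minimize
$$\tilde g_i(x)+3\delta_i|x-x_i|^2/R_i^2$$
on this set. Then $|\hat x_i-x_i|<R_i$ and $\tilde g_i(\hat x_i)\to c$. The gradient $b_i$ of the quadratic term at $\hat x_i$ satisfies $|b_i|\le6/i$.

Let $Y_i$ be the set of maximizers of $\varphi_i(\hat x_i,\cdot)$ on $K_i$. Danskin's formula [11] for the directional derivative of a maximum gives
$$\max_{y\in Y_i}\langle\nabla_x\varphi_i(\hat x_i,y)+b_i,\ z-\hat x_i\rangle\ge0\qquad(z\in K_i).$$
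By the minimax theorem and Carathéodory's theorem, there are $y_{i0},\dots,y_{in}\in Y_i$ and convex weights $t_{i0},\dots,t_{in}$ with
$$\Big\langle\sum_jt_{ij}\nabla_x\varphi_i(\hat x_i,y_{ij})+b_i,\ z-\hat x_i\Big\rangle\ge0\qquad(z\in K_i).$$
Since $y_{ij}$ is a maximizer, we also have $\langle\nabla_y\varphi_i(\hat x_i,y_{ij}),z-y_{ij}\rangle\le0$ for $z\in K_i$.

*Step 2: passage to the limit.* Along a subsequence,
$$\hat x_i\to x,\qquad y_{ij}\to y_j,\qquad \xi_i(\hat x_i,y_{ij})\to\zeta_j,\qquad t_{ij}\to t_j .$$
Here $x,y_j\in K_0$, the functional $\zeta_j$ maximizes $\langle\cdot,f(x,y_j,\mu_0)\rangle$ on $B_e^*$, and $-\langle\zeta_j,f(x,y_j,\mu_0)\rangle=c$. Consider
$$\mathcal F\big(x,(y_j),(\zeta_j),(t_j)\big)=-\sum_{j=0}^nt_j\langle\zeta_j,f(x,y_j,\mu_0)\rangle .$$
At the limit point, $\mathcal F=c$ and $\partial\mathcal F/\partial t_j=c$ for every $j$. By (H1) and (ii), the inequalities of Step 1 pass to the limit. Thus, for all $z\in K_0$ and $\xi\in B_e^*$,
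$$\langle\nabla_x\mathcal F,z-x\rangle\ge0,\qquad\langle\nabla_{y_j}\mathcal F,z-y_j\rangle\le0,\qquad\langle\nabla_{\zeta_j}\mathcal F,\xi-\zeta_j\rangle\ge0. \tag{7}$$

*Step 3: Sard's theorem.* The sets $K_0$ and $B_e^*$ are semialgebraic, so each is a finite union of $C^\infty$ semialgebraic submanifolds [9]. Fix these decompositions independently of $c$. Take the product of submanifolds containing $x$, the $y_j$ and the $\zeta_j$ with the hyperplane $\{\sum t_j=1\}$.

A linear function that attains an extremum on a submanifold vanishes on the tangent space at that point. Hence (7), together with the equality of the derivatives $\partial\mathcal F/\partial t_j$, shows that $c$ is a critical value of $\mathcal F$ on this product.

There are finitely many such products, each of dimension at most $2n+(n+1)(n+q-1)\le N$. The critical values of a real $C^N$ function on a manifold of dimension at most $N$ form a null set [19]. So $E$ is null. In the semialgebraic case these critical values form a null semialgebraic subset of $\mathbb R$, which is finite. $\square$

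We now drop smoothness as well. The next theorem does not even use the convexity of the sets $K(\lambda)$.

**Theorem 3.7.** Let $1\le\dim X=n<\infty$, and assume only (H1) and (H2). Fix $(\lambda_1,\mu_1)$, and let $\rho>0$ satisfy $\operatorname{diam}K(\lambda_1)\le\rho$.

(a) Let $0<\gamma<1/n$ and $\eta>0$. There is a set $Z_\eta\subset\mathbb R$ of measure at most $\eta$ such that
$$\mathcal H(S(p_1),S(p_2))\le L_{n,\gamma}\,\rho\,(\Delta/\eta)^\gamma+s$$
for all $\varepsilon_1\notin Z_\eta$ and all $p_2$, provided both sets are nonempty. The constant $L_{n,\gamma}$ depends only on $n$ and $\gamma$.

(b) Let $\phi:(0,1]\to(0,\infty)$ be nondecreasing, with
$$\int_0^1\frac{\phi(r)}{r^{n+1}}\,dr<\infty. \tag{8}$$
For almost every $\varepsilon_1$ with $S(p_1)\ne\emptyset$, there is $r_0>0$ such that, for all $p_2$ and $0<r\le r_0$,
$$\Delta\le\phi(r)\quad\Longrightarrow\quad\mathcal H(S(p_1),S(p_2))\le r+s .$$

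*Proof.* *Step 1: one scale.* Write $S_1(\varepsilon)=S(\varepsilon,\lambda_1,\mu_1)$ and fix $r,\delta>0$. By volume comparison, $K(\lambda_1)$ is a union of at most $(1+4\rho/r)^n$ nonempty sets $D$ of diameter at most $r$. Put $m_D=\inf_Dg(\cdot,\lambda_1,\mu_1)$ and
$$Z(r,\delta)=\bigcup_D[m_D-\delta,m_D+\delta].$$
This set has measure at most $2\delta(1+4\rho/r)^n$.

Let $\varepsilon_1\notin Z(r,\delta)$. If $D$ meets $S_1(\varepsilon_1+\delta)$, then $m_D<\varepsilon_1-\delta$, so $D$ meets $S_1(\varepsilon_1-\delta)$. Hence $S_1(\varepsilon_1+\delta)\subset S_1(\varepsilon_1-\delta)+r\mathbb B$. If $\Delta\le\delta$, then (1) gives
$$S_1(\varepsilon_1-\delta)\subset S(p_2)+s\mathbb B,\qquad S(p_2)\subset S_1(\varepsilon_1+\delta)+s\mathbb B .$$
Combining the three inclusions, we obtain, for $S(p_1)\ne\emptyset$,
$$\varepsilon_1\notin Z(r,\delta),\quad\Delta\le\delta\quad\Longrightarrow\quad\mathcal H(S(p_1),S(p_2))\le r+s. \tag{9}$$

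*Step 2: proof of (a).* Define $\kappa$ by $2\cdot5^n\kappa\sum_{j\ge0}2^{-j(1/\gamma-n)}=\eta$. Put $\delta_j=\kappa2^{-j/\gamma}$ and $Z_\eta=\bigcup_{j\ge0}Z(\rho2^{-j},\delta_j)$. This set has measure at most $\eta$.

If $\delta_{j+1}<\Delta\le\delta_j$, then (9) bounds the distance by $\rho2^{-j}+s\le2\rho(\Delta/\kappa)^\gamma+s$. If $\Delta>\kappa$, the trivial bound $\rho+s$ suffices. If $\Delta=0$, the two sets coincide.

*Step 3: proof of (b).* By (8), $\sum_{j\ge1}2^{jn}\phi(2^{1-j})<\infty$. By the Borel–Cantelli lemma, almost every $\varepsilon_1$ lies in only finitely many of the sets $Z(2^{-j},\phi(2^{1-j}))$. For small $r$, apply (9) with the index $j$ for which $2^{-j}<r\le2^{1-j}$. $\square$

The two final examples show the sharpness of Theorems 3.7 and 3.6. Both use the following system of cubes, in the tradition of Whitney's example [21].

Put $b=3^n$ and $\ell_j=3^{-j}(j+2)/(2j+2)$. Then
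$$\ell_j\ge\frac{3^{-j}}2,\qquad\frac{\ell_j}3-\ell_{j+1}=\frac{3^{-j-1}}{2(j+1)(j+2)} .$$
The only cube of level $0$ is $[0,1]^n$. Divide each cube of level $j$ into $b$ equal cells, and place in each cell a concentric closed cube of side $\ell_{j+1}$. These are its *children*, of level $j+1$. Label them by the digits $d(Q)\in\{0,\dots,b-1\}$, giving the digit $0$ to the central child.

For each cube $Q$ of level $j\ge1$, choose smooth functions $\chi_Q,\tilde\chi_Q:\mathbb R^n\to[0,1]$ such that:

- $\chi_Q=1$ on $Q$, and its support lies in the interior of the cell of $Q$;
- $\tilde\chi_Q=1$ on the children of $Q$, and its support lies in $Q$.

By the formula for the gaps, their derivatives of order $t$ can be bounded by a constant, depending on $n$ and $t$, times $(j^23^j)^t$. Within each family, functions of the same level have disjoint supports.

**Example 3.8.** *For $n\ge2$, condition (8) is necessary.* Define
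$$F=\sum_{j\ge1}b^{-j}\sum_{Q\text{ of level }j}d(Q)\chi_Q .$$
The series converges in $C^{n-1}$, since $\sum_jj^{2n-2}3^{-j}<\infty$. Consider the scalar problem with $K\equiv[0,1]^n$ and the Lipschitz map $f(x,y)=F(y)-F(x)$. As $\min_KF=0$, we have $S(\varepsilon)=\{x\in K:F(x)\le\varepsilon\}$.

If $Q$ has level $j$ and successive digits $d_1,\dots,d_j$, then $F\ge a_Q:=\sum_{i\le j}d_ib^{-i}$ on $Q$, with equality at the center. Therefore
$$0\le\varepsilon<a_Q\quad\Longrightarrow\quad\mathcal H(S(\varepsilon),S(a_Q))\ge\ell_j/2\ge3^{-j}/4. \tag{10}$$
The numbers $a_Q$ of level $j$ are all the multiples of $b^{-j}$ in $[0,1)$.

Suppose that $\phi$ is nondecreasing and the integral in (8) diverges. Put $r_j=3^{-j}/5$ and $t_j=\min\{1,b^j\phi(r_j)\}$, so that $\sum t_j=\infty$. We use a theorem of Philipp [18]: if the lengths of intervals $I_j\subset[0,1)$ have infinite sum, then for almost every $\varepsilon$ the fractional part of $b^j\varepsilon$ lies in $I_j$ for infinitely many $j$.

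Take $I_j=[1-t_j,1)$. For almost every $\varepsilon\in(0,1)$ and infinitely many $j$, there is then a cube $Q$ of level $j$ with $0<a_Q-\varepsilon\le\phi(r_j)$. By (10), $\mathcal H(S(\varepsilon),S(a_Q))>r_j$. So the conclusion of Theorem 3.7(b) fails almost everywhere in $(0,1)$. The choice $\phi(r)=r^n/(1+\log(1/r))$ shows that a pointwise estimate of order $1/n$ also fails almost everywhere there.

**Example 3.9.** *If $n\ge8$ is a multiple of $4$, then Theorem 3.6 is false with $N=n^2/4-1$, even for a scalar problem on a fixed cube.* Put $\nu=n/2$ and $\theta=b^{-n/4}\le b^{-2}$. Define
$$w=\sum_{j\ge1}\theta^j\sum_{Q\text{ of level }j}d(Q)\chi_Q,\qquad v=\sum_{j\ge1}\theta^{2j}\sum_{Q\text{ of level }j}d(Q)\tilde\chi_Q .$$
Since $\theta=3^{-n^2/4}$, both series converge in $C^{n^2/4-1}$. At the point determined by an infinite digit sequence $\sigma$, they take the values $w_\sigma=\sum\sigma_j\theta^j$ and $v_\sigma=\sum\sigma_j\theta^{2j}$. We claim that
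$$v(y)-v_\sigma\le4b\,(w(y)-w_\sigma)^2\qquad(y\in\mathbb R^n). \tag{11}$$

Let $(d_j)_{j\le J}$, where $0\le J\le\infty$, be the digits of the cubes of positive level containing $y$. Then $v(y)\le\sum_{j\le J}d_j\theta^{2j}$. If these digits all agree with $\sigma$, then $v(y)\le v_\sigma$. Otherwise let $i$ be the first place of disagreement. Then $v(y)-v_\sigma\le b\theta^{2i}$, while $|w(y)-w_\sigma|\ge\theta^i-b\theta^{i+1}\ge\theta^i/2$. This proves (11).

Let $G(u)=\max_{y\in\mathbb R^n}\big(v(y)-4b(u-w(y))^2\big)$. The maximum is attained in $[0,1]^n$, because $v=w=0$ outside this cube and at its center. By (11),
$$G(w_\sigma)=v_\sigma,\qquad G(u)\ge v_\sigma-4b(u-w_\sigma)^2. \tag{12}$$

Take $K\equiv[-1,1]^n$ and $A=(-2,2)^n$. Write $x=(u,t)\in\mathbb R^\nu\times\mathbb R^\nu$, and let $\bar t$ be the mean of the coordinates of $t$. Choose $\nu$ disjoint closed cubes in the interior of $K$, and affine bijections $J_i$ of $\mathbb R^n$ taking them onto $[0,1]^n$. Choose smooth functions $\eta_i:\mathbb R^n\to[0,1]$ with disjoint supports, equal to $1$ on the respective cubes. Put
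$$\Phi_i(x,y)=b^{i-1}\big(v(J_iy)-4b(u_i-w(J_iy))^2\big)+t_i-\bar t,$$
$$\Phi(x,y)=-R+\sum_{i=1}^\nu\eta_i(y)\big(\Phi_i(x,y)+R\big),$$
where $R\ge\max_i\max_{K\times K}|\Phi_i|$. For $x\in K$,
$$g^0(x):=\max_{y\in K}\Phi(x,y)=\max_i\big(b^{i-1}G(u_i)+t_i-\bar t\big)\ge\frac1\nu\sum_ib^{i-1}G(u_i). \tag{13}$$
The scalar problem with $f=\min_Kg^0-\Phi$ is of class $C^{n^2/4-1}$. It has exact solutions, and $g=g^0-\min_Kg^0$ on $K$.

Given digit sequences $\sigma^1,\dots,\sigma^\nu$, define $x\in K$ by $u_i=w_{\sigma^i}$ and $t_i=-b^{i-1}v_{\sigma^i}$. Equality holds in (13) at this point, and
$$g^0(x)=\frac1\nu\sum_{i=1}^\nu\sum_{j\ge1}\sigma^i_j\,b^{-(\nu j-i+1)} .$$
Each positive integer occurs exactly once as an exponent $\nu j-i+1$, so these values fill $[0,1/\nu]$.

By (12) and (13), $g(x')\ge g(x)-4b^\nu|x'-x|^2$ for all $x'\in K$. Hence $d(x,S(g(x)-\delta))\ge\sqrt{\delta/(4b^\nu)}$ for every $\delta>0$, which excludes (2) near $g(x)$. Thus $E$ contains an interval of length $1/\nu$. For fixed $q$, the smoothness needed in Theorem 3.6 is therefore of order exactly $n^2$. We do not determine the optimal value of $N$.
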